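\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\C}[1]{\mathbb{C}^{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

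\begin{document}

\title{The complete dimension test for positive quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The input dimension $d$, minimal output dimension $b$ and minimal environment dimension $e$ of a quantum channel sometimes force its quantum capacity to be positive. We determine all triples $(d,b,e)$ for which this happens. A triple admits a channel of zero capacity if and only if it admits an anti-degradable channel, and these triples consist of two explicit families and the single exception $(16,12,9)$. In particular, every channel with $d>e(e+1)/2$ or $b>e^2/4+1$ has positive capacity, and both bounds are sharp. The classification also gives all possible dimensions of degradable and of more capable channels, and all possible ranks of one-way undistillable states. For $d,b\geq4$, we further show that a random channel has positive capacity almost surely if and only if $e\leq d+b-2$. This was previously known for $e<b$.
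\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The best rate at which a channel $\Phi$ can carry quantum information is its quantum capacity \cite{Llo,Dev},
\begin{equation}
\Q(\Phi)=\lim_{n\to\infty}\frac{\Q^{(1)}(\Phi^{\otimes n})}{n},\qquad \Q^{(1)}(\Phi)=\max_\rho\,\bigl(S[\Phi(\rho)]-S[\Phi_c(\rho)]\bigr),
\end{equation}
where $\Phi_c$ is a complementary channel. This formula is of little help in deciding whether $\Q(\Phi)$ vanishes. No fixed number of copies settles the question \cite{Cub}, and two channels of zero capacity can have positive capacity together \cite{SY}. There are also several different reasons for a capacity to vanish. Anti-degradable and PPT channels have zero capacity \cite{SS}, and so do some channels which are neither \cite{ZW1}.

Siddhu \cite{Sid} and Singh and Datta \cite{SD} discovered that positivity can nevertheless follow from three integers. Say that $\Phi$ has \emph{type} $(d,b,e)$ if its input dimension is $d$ and its minimal output and environment dimensions are
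\begin{equation}
b=\rank\Phi(\iden_d),\qquad e=\rank\Phi_c(\iden_d).
\end{equation}
Thus $e$ is the Choi rank, or least number of Kraus operators. A triple of positive integers is the type of some channel exactly when each entry is at most the product of the other two. We call such triples \emph{admissible}. By perturbing a pure input to one copy of the channel, it was shown that $\Q(\Phi)>0$ whenever $b>e$ and either $b>d(e-1)$ \cite{Sid,SD} or $d>b(e-1)$ \cite{SD}. These tests require very unbalanced dimensions. For $e\geq2$, they never apply when $d=b$.

We find the strongest possible test of this kind.

\begin{theorem}\label{thm:main}
For an admissible triple $(d,b,e)$, the following are equivalent.
\begin{itemize}
\item[(a)] Some channel of type $(d,b,e)$ has zero quantum capacity.
\item[(b)] Some channel of type $(d,b,e)$ is anti-degradable.
\item[(c)] One of the following three conditions holds.
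\begin{itemize}
\item[(i)] $b\leq e$ and $d\leq e+r\binom b2+\binom s2$, where $e=rb+s$ with $0\leq s<b$.
\item[(ii)] $b>e$, and there are positive integers $k,j,m$ such that
\[
k+j+m=e-1,\qquad m<d\leq e+\binom k2,\qquad b\leq e+jm.
\]
\item[(iii)] $(d,b,e)=(16,12,9)$.
\end{itemize}
\end{itemize}
For all other admissible triples, every channel of that type has positive quantum capacity.
\end{theorem}

So, although there are several mechanisms for zero capacity, anti-degradability alone accounts for every type in which zero capacity occurs.

The proof has an information-theoretic part and an algebraic part. We view the range of the Stinespring isometry as a space of $b\times e$ matrices. The first part shows that if $\Q(\Phi)=0$ and $e<\max\{d,b\}$, then this space is assembled from possibly overlapping blocks of symmetric or skew-symmetric matrices (Corollary~\ref{cor:lowrank}). The second part determines the dimensions in which such spaces exist (Theorem~\ref{thm:types}).

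The first part uses many copies of the channel, and it borrows three coding ideas. Zhu and Wang \cite{ZW2} obtained privacy from a pair of mixed states whose outputs have nested supports for the environment but not for the receiver. Smith and Yard \cite{SY} turned privacy into quantum capacity with an erasure channel, and \cite{BOS} treats erasure probabilities close to one. Zhu and Wang \cite{ZW1} also used a single-excitation code to make a particular qutrit channel play the role of that erasure channel. We add an algebraic criterion which produces the pair of mixed states. We also show that every channel with $e<\max\{d,b\}$ can supply the erasure channels itself.

We obtain the following further results.
\begin{itemize}
\item A more capable channel with minimal output dimension $n$ has input dimension at most $n(n+1)/2$ and Choi rank at most $\lfloor n^2/4\rfloor+1$. Degradable channels attain both bounds; see Corollary~\ref{cor:capable}. The case $n=2$ is proved in \cite{SD}. For degradable channels, Cubitt, Ruskai and Smith \cite{CRS} settled $n=2$ and the Choi rank for $n=3$. They also constructed examples of Choi rank $n^2/4+1$ for even $n$, which we now see to be optimal.
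\item A bipartite state is two-way distillable if its rank is smaller than one of its local ranks \cite{HSTT}. This fails for one-way distillation \cite{SDund}. Corollary~\ref{cor:states} gives the exact one-way counterpart.
\item A random channel has positive capacity almost surely if $e<b$, and \cite{SDgen}, where this is proved, asks what happens for $e\geq b$. For $d,b\geq4$, almost sure positivity holds precisely when $e\leq d+b-2$; see Theorem~\ref{thm:random}.
\item If $d\geq(\frac12+\gamma)be$ with $\gamma b\geq1$, then $\Q^{(1)}(\Phi)$ is at least a positive constant depending only on $\gamma$; see Theorem~\ref{thm:rate}.
\end{itemize}
Except in the last item, our conclusions concern the regularized capacity $\Q$. We do not claim that a single copy detects it.

\section{Prerequisites}\label{sec:pre}

All spaces are finite-dimensional and logarithms have base two. We write $\M{b\times e}$ for the complex $b\times e$ matrices and $X^\top$ for the transpose.

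A channel of type $(d,b,e)$ has a Stinespring isometry $V:\C d\to\C b\otimes\C e$. Reading the vectors in its range as matrices gives a $d$-dimensional subspace $\cS\subseteq\M{b\times e}$, the \emph{matrix space} of the channel \cite[Section 3]{SD}. We identify the input space with $\cS$, equipped with the Hilbert--Schmidt inner product. If $\ket\psi$ and $\ket\phi$ correspond to $X$ and $Y$, then
\begin{equation}\label{eq:outputs}
\Phi(\kb\phi\psi)=YX^\dagger,\qquad \Phi_c(\kb\phi\psi)=Y^\top\overline X.
\end{equation}
Minimality of $b$ and $e$ says that $\cS$ is \emph{non-degenerate}: the ranges of its elements span $\C b$, and their kernels intersect in $\{0\}$. Conversely, every non-degenerate $d$-dimensional subspace of $\M{b\times e}$ defines a channel of type $(d,b,e)$ through Eq.~\eqref{eq:outputs}. For an admissible triple, almost every $d$-dimensional subspace is non-degenerate.

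A channel is \emph{anti-degradable} if $\Phi=\mathcal N\circ\Phi_c$ for some channel $\mathcal N$, and \emph{degradable} if $\Phi_c$ is anti-degradable. It is \emph{more capable} if $\Q(\Phi_c)=0$ \cite{Wat}, and \emph{PPT} if its Choi matrix has positive partial transpose. The erasure channel $\cE_{q,k}$ delivers a $k$-dimensional input with probability $q$ and otherwise outputs an orthogonal flag. Its complement is $\cE_{1-q,k}$.

We say that $\Phi$ \emph{simulates} $\Theta$ if $\Theta$ lies in the closed convex hull of the channels $\mathcal D\circ\Phi^{\otimes N}\circ\mathcal A$. Here $N$ is arbitrary, and $\mathcal A,\mathcal D$ are arbitrary channels. If $\Phi$ simulates two channels, then it simulates their tensor product. Moreover,
\begin{equation}\label{eq:simulate}
\Phi\text{ simulates }\Theta\quad\text{and}\quad\Q^{(1)}(\Theta)>0\quad\Longrightarrow\quad\Q(\Phi)>0.
\end{equation}
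Indeed, $\Q^{(1)}$ is continuous in the channel, and it is convex by concavity of the conditional entropy. It is therefore positive on some $\mathcal D\circ\Phi^{\otimes N}\circ\mathcal A$, and codes for this channel are codes for $\Phi$.

\section{Main results}\label{sec:main}

Let $\cS\subseteq\M{b\times e}$ be non-degenerate. If $\cS$ consists of symmetric matrices, or of skew-symmetric matrices, then $\Phi=\Phi_c$ by Eq.~\eqref{eq:outputs}. The following definition describes spaces built from pieces of this kind.

\begin{definition}
A \emph{symmetrizer} of $\cS$ is a matrix $W\in\M{b\times e}$ such that, for a fixed choice of sign,
\begin{equation}\label{eq:sym}
\forall X\in\cS:\qquad XW^\top=\pm WX^\top.
\end{equation}
Its \emph{block} is the subspace $\ran W^\top\subseteq\C e$. The space $\cS$ is \emph{covered} if the blocks of its symmetrizers span $\C e$. Equivalently, no non-zero vector lies in the kernel of every symmetrizer.
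\end{definition}

This property does not involve any inner product. It is an algebraic form of the fact that two-extendible states have purifications with an exchange symmetry \cite{ML}.

\begin{proposition}\label{prop:anti}
If $\M{b\times e}$ has a covered subspace of dimension $d$, then some channel of type $(d,b,e)$ is anti-degradable.
\end{proposition}

\begin{proof}
Choose symmetrizers $W_1,\dots,W_n$ with no common kernel. Then $G=(\sum_iW_i^\dagger W_i)^{1/2}$ is invertible. Replacing $\cS$ by $\cS G^\top$ and $W_i$ by $W_iG^{-1}$ preserves non-degeneracy and Eq.~\eqref{eq:sym}. After this replacement, the $W_i$ are the Kraus operators of a channel $\mathcal N$. For $X,Y\in\cS$,
\[
\mathcal N(Y^\top\overline X)=\sum_i(W_iY^\top)(W_iX^\top)^\dagger=\sum_i(YW_i^\top)(XW_i^\top)^\dagger=YX^\dagger.
\]
Hence $\mathcal N\circ\Phi_c=\Phi$.
\end{proof}

Our criterion for positive capacity goes in the opposite direction. As in \cite{SD}, let $K_\psi$ be the orthogonal projection onto $\ker\Phi(\kb\psi\psi)$.

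\begin{theorem}\label{thm:cover}
Suppose that
\begin{equation}\label{eq:star}
K_\psi\,\Phi(\kb\phi\psi)\neq0\quad\text{for some input vectors }\ket\psi,\ket\phi.\tag{$*$}
\end{equation}
If the matrix space of $\Phi$ is not covered, then $\Q(\Phi)>0$.
\end{theorem}

The proof is in the Methods section~\ref{meth:cover}. It has three steps.
\begin{itemize}
\item A vector killed by all symmetrizers yields two states of the input and a reference. The receiver has a test which fires only on the second state. The environment has no such test, even if it is given the reference.
\item With erasure channels of any fixed transmission probability $q>0$, these states give positive coherent information.
\item Under \eqref{eq:star}, $\Phi$ simulates erasure channels of every dimension with a common $q>0$.
\end{itemize}
Condition \eqref{eq:star} is automatic in the dimensions that matter for Theorem~\ref{thm:main}.

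\begin{corollary}\label{cor:lowrank}
Let $\Phi$ have type $(d,b,e)$ with $e<\max\{d,b\}$. If $\Q(\Phi)=0$, then the matrix space of $\Phi$ is covered.
\end{corollary}

\begin{proof}
We assume that \eqref{eq:star} fails and show that $b\leq e$ and $d\leq e$. Related rank arguments are used for two-way distillation in \cite{CD}.

Failure of \eqref{eq:star} means that $Y(\ker X)^\perp\subseteq\ran X$ for all $X,Y\in\cS$. Take $X$ of maximal rank. Then also $Y\ker X\subseteq\ran X$, since otherwise $X+tY$ would have larger rank for small $t\neq0$. Thus $\ran Y\subseteq\ran X$ for all $Y\in\cS$, and $b=\rank X\leq e$.

Now consider the bilinear map $\Gamma(\psi,\beta)=(\beta^\top\otimes\iden_e)V\psi$ from $\C d\times\C b$ to $\C e$. Failure of \eqref{eq:star} can be written as
\[
\Gamma(\psi,\beta)=0\quad\Longrightarrow\quad\Gamma(\phi,\beta)\perp\Gamma(\psi,\gamma)\ \text{ for all }\phi,\gamma.
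\]
This statement is unchanged when the two arguments of $\Gamma$ are exchanged. The previous paragraph therefore applies to the $d\times e$ matrices $X_\beta$ defined by $X_\beta^\top\psi=\Gamma(\psi,\beta)$. Their ranges span $\C d$ because $V$ is injective. Hence $d\leq e$.
\end{proof}

What remains is a problem about matrices, which we solve in the Methods sections~\ref{meth:construct} and~\ref{meth:bounds}.

\begin{theorem}\label{thm:types}
Let $(d,b,e)$ be admissible. Then $\M{b\times e}$ has a covered subspace of dimension $d$ if and only if one of the conditions (i)--(iii) of Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:types} and Proposition~\ref{prop:anti} give (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is standard. Assume (a). If $e\geq\max\{d,b\}$, then (i) holds. Otherwise, Corollary~\ref{cor:lowrank} and Theorem~\ref{thm:types} give (c).
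\end{proof}

For example, zero capacity occurs at Choi rank $e=6$ for exactly the following dimensions.
\begin{center}
\medskip
\begin{tabular}{c|cccccccccc}
$b$&1&2&3&4&5&6&7&8&9&10\\\hline
$d$&6&3--9&2--12&2--13&2--16&1--21&2--9&2--7&2--6&3--6
\end{tabular}
\medskip
\end{center}

\begin{remark}
The triple $(16,12,9)$ does not satisfy (ii). That would require $k\geq5$, hence $j+m\leq3$ and $jm\leq2<b-e$.
\end{remark}

\begin{remark}
The private capacity is at least $\Q$ and vanishes on anti-degradable channels. Theorem~\ref{thm:main} therefore holds for the private capacity as well.
\end{remark}

\section{Applications}

\subsection{Structure theorems for more capable channels}

\begin{corollary}\label{cor:capable}
A channel of type $(d,b,e)$ with zero quantum capacity satisfies
\begin{equation}\label{eq:two}
d\leq\frac{e(e+1)}2,\qquad b\leq\Bigl\lfloor\frac{e^2}4\Bigr\rfloor+1.
\end{equation}
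For every $e$, each bound is attained by an anti-degradable channel.

More capable channels and degradable channels have the same set of types. Among those with minimal output dimension $n$, the largest input dimension is $n(n+1)/2$ and the largest Choi rank is $\lfloor n^2/4\rfloor+1$.
\end{corollary}

\begin{proof}
Each of (i)--(iii) implies $d\leq e+\binom e2$, and (i) allows equality when $b=e$. In (ii) we have $j+m\leq e-2$, so $b\leq e+\lfloor(e-2)^2/4\rfloor=\lfloor e^2/4\rfloor+1$. This bound also holds in (i) and (iii). For $e\leq3$ it is attained at $b=e$. For $e\geq4$, take $d=e$, $k=1$ and $|j-m|\leq1$. The last two statements follow on passing to complements, which exchanges $b$ and $e$.
\end{proof}

\subsection{One-way distillation of low rank states}

\begin{corollary}\label{cor:states}
Let $(d,b,e)$ be admissible. All states with
\[
\rank\rho_A=d,\qquad\rank\rho_B=b,\qquad\rank\rho_{AB}=e
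\]
are distillable with classical communication from $A$ to $B$ if and only if none of the conditions (i)--(iii) holds.
\end{corollary}

\begin{proof}
Restrict $A$ and $B$ to the supports of the marginals. Up to an invertible operator on $A$, the state is the Choi matrix of a channel $\Phi$ of type $(d,b,e)$. If (i)--(iii) fail, then $(\id\otimes\Phi^{\otimes n})(\theta)$ has positive coherent information for some $n$ and some pure state $\theta$. A local filter on $A$ produces this state from $\rho_{AB}^{\otimes n}$ with non-zero probability. The sender announces the successes, and hashing \cite{DW} gives a positive rate.

If one of (i)--(iii) holds, take the Choi state of an anti-degradable channel of this type. It is not one-way distillable, since forward classical communication does not increase quantum capacity \cite{BDSW}.
\end{proof}

\subsection{Random channels}

Choose the isometry $V:\C d\to\C b\otimes\C e$ according to the Haar measure. Equivalently, $\cS$ is spanned by $d$ independent $b\times e$ matrices $X_1,\dots,X_d$ with independent standard complex Gaussian entries.

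\begin{theorem}\label{thm:random}
Let $(d,b,e)$ be admissible, with $d,b\geq2$.
\begin{itemize}
\item If $e\leq d+b-2$ and $2e\leq d(b-1)$, then $\Q(\Phi)>0$ almost surely.
\item If $e\geq d+b-1$, then with positive probability $\Phi$ is PPT, and so $\Q(\Phi)=0$.
\end{itemize}
In particular, for $d,b\geq4$ the capacity is almost surely positive if and only if $e\leq d+b-2$.
\end{theorem}

\begin{proof}
We first show that \eqref{eq:star} holds almost surely when $e\leq d+b-2$. Fix a non-degenerate $\cS$ of dimension $d$. The condition $\beta^\top X=0$ consists of $e$ hyperplane sections of the Segre variety $\mathbb P(\cS)\times\mathbb P^{b-1}$, which has dimension $d+b-2$. It therefore has a solution with $X\neq0$ and $\beta\neq0$. By non-degeneracy, $\beta^\top Y\neq0$ for some $Y\in\cS$. Positive definite matrices span $\M{e\times e}$, so $\beta^\top YGG^\dagger X^\dagger\neq0$ for almost every invertible $G$. For these $G$, the space $\cS G$ satisfies \eqref{eq:star}. By Fubini's theorem, there is an invertible $G$ such that $\cS G$ satisfies \eqref{eq:star} for almost every $\cS$. Multiplication by $G$ preserves null sets, which proves the claim.

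Next, suppose that $2e\leq d(b-1)$. Let $W$ have rank $r\geq1$. After changes of basis, $W=\iden_r\oplus0$. The equation $XW^\top=\pm WX^\top$ then says that the first $r$ columns of $X$ consist of a symmetric or skew-symmetric $r\times r$ matrix above zeros. These are at least $br-r(r+1)/2$ independent linear conditions. The matrices $W$ of rank $r$, up to scalars, form a variety of dimension $r(b+e-r)-1$. Hence the tuples $(X_1,\dots,X_d)$ with a symmetrizer of rank $r$ have codimension at least
\[
1+r\Bigl[d\Bigl(b-\frac{r+1}2\Bigr)-(b+e-r)\Bigr].
\]
The bracket is non-increasing in $r$, and at $r=b$ it equals $d(b-1)/2-e\geq0$. So almost surely there is no non-zero symmetrizer. Theorem~\ref{thm:cover} now gives the first assertion.

For the second, we use the Vandermonde product vectors familiar from \cite{Par}. Put $v(z)=\sum_{i<b,\,l<d}z^{i+l}\ket i\ket l$ and $\omega=\int_{|z|<1}v(z)v(z)^\dagger\,d^2z$. The rank of $\omega$ is $d+b-1$. Its partial transpose is the Gram matrix of the linearly independent functions $\bar z^iz^l$, and is thus positive definite. Since $\rank\omega\leq e$, we can write
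\[
\omega=\sum_{l,l'}X_lX_{l'}^\dagger\otimes\kb l{l'}\qquad\text{with }X_l\in\M{b\times e}.
\]
The partial transpose of the right-hand side stays positive definite for all nearby tuples, which form a set of positive Gaussian measure. For a linearly independent tuple, this matrix is the Choi matrix of the associated channel, up to conjugation by an invertible operator on $\C d$. These channels are therefore PPT.

Finally, $2(d+b-2)\leq d(b-1)$ is equivalent to $(d-2)(b-3)\geq2$, which holds for $d,b\geq4$.
\end{proof}

\begin{remark}
If $d+b-1\leq e\leq d(b-1)/2$, the proof gives a set of PPT channels of positive measure whose matrix spaces are not covered. Thus \eqref{eq:star} cannot be dropped from Theorem~\ref{thm:cover}. By Lemma~\ref{lem:activate} below, for each such channel and each $q>0$, we have $\Q(\Phi\otimes\cE_{q,k})>0$ for large $k$.
\end{remark}

\subsection{A dimension test with a rate}

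When the matrix space fills more than half of $\M{b\times e}$, a direct argument gives an explicit bound from one copy.

\begin{theorem}\label{thm:rate}
Let $\Phi$ have type $(d,b,e)$, and suppose that $2d>e(b+r)$ for an integer $r\geq1$. Then
\[
\Q^{(1)}(\Phi)\geq1-\cos\frac{\pi}{\lceil b/r\rceil}.
\]
In particular, if $d\geq(\frac12+\gamma)be$ and $\gamma b\geq1$, then $\Q^{(1)}(\Phi)\geq1-\cos(\pi/\lceil1/\gamma\rceil)$.
\end{theorem}

\begin{proof}
Since $d\leq be$, we have $r<b$. Split the rows into $r$ non-empty groups of size at most $n=\lceil b/r\rceil$, and let $P$ be a permutation matrix which cycles each group. Require of $X\in\cS$ that $PX\in\cS$ and that one chosen row in each group vanishes. These are at most $(be-d)+re<d$ linear conditions, so there is a solution of norm one.

The inputs $X$ and $PX$ give the same state to the environment. The coherent information of their equal mixture is therefore the Holevo quantity of $XX^\dagger$ and $PXX^\dagger P^\dagger$. Let $p,p'$ be the diagonals of these states. Measuring in the standard basis, and using the bound $h_2(t)\leq2\sqrt{t(1-t)}$ on the binary entropy, gives
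\[
\Q^{(1)}(\Phi)\geq1-\sum_i\frac{p_i+p_i'}2\,h_2\Bigl(\frac{p_i}{p_i+p_i'}\Bigr)\geq1-\sum_i\sqrt{p_ip_i'}.
\]
Each cycle contains a zero of $p$. The last sum is thus half the adjacency form of a union of paths with at most $n-1$ vertices each, evaluated on the unit vector $\sqrt p$. It is at most $\cos(\pi/n)$. For the final statement, take $r=\lceil\gamma b\rceil<2\gamma b$.
\end{proof}

When $b$ divides $e$, the case $r=1$ applies to every triple which fails condition (i).

\section{Discussion}

Theorem~\ref{thm:main} lists all the types in which zero quantum capacity occurs, so no stronger test based on these three dimensions is possible. Theorem~\ref{thm:random} answers the corresponding almost sure question when $d,b\geq4$. Both rest on the same principle: under \eqref{eq:star}, a channel of zero capacity has a matrix space which becomes that of an anti-degradable channel after an invertible change of coordinates in the environment.

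We leave the following questions open.
\begin{itemize}
\item For which triples does every channel have $\Q^{(1)}(\Phi)>0$? When the type forces $\Q(\Phi)>0$, is the number of copies needed bounded in terms of the type?
\item Theorem~\ref{thm:random} does not decide the triples with $d(b-1)/2<e\leq d+b-2$. These all have $\min\{d,b\}\leq3$. The triple $(3,3,4)$ is of particular interest, as it is the type of the zero capacity channel in \cite{ZW1}.
\item What is the infimum of $\Q$ over the channels of a given type?
\end{itemize}

\section{Methods}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{meth:cover}

Throughout, $\Phi$ has type $(d,b,e)$ and matrix space $\cS$.

\begin{lemma}\label{lem:support}
If $\cS$ is not covered, then there are states $\rho,\sigma$ on $\cS\otimes\C b$ such that
\begin{equation}\label{eq:envsupport}
\ran(\Phi_c\otimes\id)(\sigma)\subseteq\ran(\Phi_c\otimes\id)(\rho),
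\end{equation}
while for $\ket\Omega=\sum_{i<b}\ket{ii}$,
\begin{equation}\label{eq:outsupport}
\bra\Omega(\Phi\otimes\id)(\rho)\ket\Omega=0<\bra\Omega(\Phi\otimes\id)(\sigma)\ket\Omega.
\end{equation}
\end{lemma}

\begin{proof}
For $W\in\M{b\times e}$, define linear maps on $\cS\otimes\C b$ by
\[
\mu(X\otimes\beta)=X^\top\beta\in\C e,\qquad\mu_W(X\otimes\beta)=XW^\top\beta\in\C b.
\]
The map $\mu$ is onto by non-degeneracy. Put $\bra{v_W}=\sum_{i,x}W_{ix}\bra x\bra i$. Every functional on $\C e\otimes\C b$ has this form. For $\ell\in\cS\otimes\C b$, contracting indices gives
\begin{equation}\label{eq:contract}
\bra\Omega(\Phi\otimes\id)(\kb\ell\ell)\ket\Omega=\|\mu(\ell)\|^2,\qquad
\bra{v_W}(\Phi_c\otimes\id)(\kb\ell\ell)\ket{v_W}=\|\mu_W(\ell)\|^2.
\end{equation}

Let $\eta\neq0$ be killed by every symmetrizer. Suppose that $\mu_W$ vanishes on $\ker\mu$. Then $\mu_W=W'\mu$ for some $W'\in\M{b\times e}$, that is, $XW^\top=W'X^\top$ for all $X\in\cS$. Transposing gives $XW'^\top=WX^\top$. Hence $W+W'$ and $W-W'$ are symmetrizers, and so $W\eta=W'\eta=0$. In particular, $\ker\mu\neq\{0\}$, because not every matrix $W$ kills $\eta$.

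Let $\rho$ be the maximally mixed state on $\ker\mu$. After rescaling $\eta$, choose a unit vector $\ell$ with $\mu(\ell)=\eta$, and put $\sigma=\kb\ell\ell$. Eq.~\eqref{eq:contract} gives Eq.~\eqref{eq:outsupport}. If $v_W$ is in the kernel of $(\Phi_c\otimes\id)(\rho)$, then $\mu_W$ vanishes on $\ker\mu$, so $\mu_W(\ell)=W'\eta=0$. Thus $v_W$ is in the kernel of $(\Phi_c\otimes\id)(\sigma)$, which proves Eq.~\eqref{eq:envsupport}.
\end{proof}

The next lemma combines the weak-signal encoding of \cite{ZW2} with the construction of \cite{SY}.

\begin{lemma}\label{lem:activate}
If $\cS$ is not covered, then for every $q\in(0,1]$ there are $n,k$ such that
\[
\Q^{(1)}\bigl((\Phi\otimes\cE_{q,b})^{\otimes n}\otimes\cE_{q,k}\bigr)>0.
\]
\end{lemma}

\begin{proof}
Let $\Psi=\Phi\otimes\cE_{q,b}$, and take $\rho,\sigma$ from Lemma~\ref{lem:support}. With $\epsilon=n^{-2/3}$, encode a uniform bit $U$ in the states
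\[
\rho_0=\rho^{\otimes n},\qquad\rho_1=\bigl((1-\epsilon)\rho+\epsilon\sigma\bigr)^{\otimes n}.
\]
Let $B$ and $E$ be the output and environment of $\Psi^{\otimes n}$.

The projection onto $\ket\Omega$ in the unerased sector has probability zero in $\Psi(\rho)$, and some probability $\kappa>0$ in $\Psi(\sigma)$. By measuring it on each copy, the receiver finds $U$ with error at most $(1-\epsilon\kappa)^n\to0$. Hence $S(U|B)\to0$ by Fano's inequality.

Put $\omega=\Psi_c(\rho)$ and $\Delta=\Psi_c(\sigma-\rho)$. Inclusion of ranges of positive matrices is equivalent to domination up to a constant, so it is preserved by $\id\otimes\cE_{1-q,b}$. By Eq.~\eqref{eq:envsupport}, the traceless matrix $\Delta$ is therefore supported on $\ran\omega$. Bounding the relative entropy by the R\'enyi divergence of order two gives
\[
I(U;E)\leq\frac n2D(\omega+\epsilon\Delta\,\|\,\omega)\leq\frac n2\log\bigl(1+\epsilon^2\Tr\Delta^2\omega^{-1}\bigr)\longrightarrow0.
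\]
Hence $S(U|E)\to1$.

Choose purifications $\ket{\theta_0},\ket{\theta_1}$ of $\rho_0,\rho_1$ on a common system $C$, with orthogonal marginals on $C$. Let $k=\dim C$. Use the input $(\ket0_F\ket{\theta_0}+\ket1_F\ket{\theta_1})/\sqrt2$, where $F$ is the reference and $C$ is sent through $\cE_{q,k}$. Before this erasure, the state on $FBEC$ is pure, and $F$ becomes the classical bit $U$ when $C$ is traced out. The coherent information is
\[
q\,[S(BC)-S(FBC)]+(1-q)\,[S(B)-S(FB)]=q\,S(U|E)-(1-q)\,S(U|B),
\]
which tends to $q>0$.
\end{proof}

The last lemma uses a single-excitation code, as \cite{ZW1} does for its qutrit channel.

\begin{lemma}\label{lem:erasure}
If \eqref{eq:star} holds, then there is $q>0$ such that $\Phi$ simulates $\cE_{q,k}$ for every $k$.
\end{lemma}

\begin{proof}
Take $X,Y\in\cS$ with $KYX^\dagger\neq0$, where $R$ projects onto $\ran X$ and $K=\iden_b-R$. Since $KX=0$, we may assume that $X$ and $Y$ are orthonormal. Let $T$ be the positive multiple of $XY^\dagger K$ with operator norm one. Then $T^\dagger T\leq K$ and $c:=\Tr(X^\dagger TY)>0$.

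Encode $\C N$ isometrically into $N$ inputs by
\[
\ket i\longmapsto Z_i=X^{\otimes i}\otimes Y\otimes X^{\otimes(N-1-i)},\qquad0\leq i<N.
\]
Put $T_i=R^{\otimes i}\otimes T\otimes R^{\otimes(N-1-i)}$. The operators $T_i^\dagger T_i$ are bounded by mutually orthogonal projections, so $D=\sum_i\ket i\otimes T_i$ is a contraction. Complete the map $\xi\mapsto\Tr_2(D\xi D^\dagger)$ to a decoding channel with output space $\C N$. The entanglement fidelity of the resulting channel on $\C N$ is at least
\[
\Bigl\|\frac1N\sum_iT_iZ_i\Bigr\|_2^2\geq\Bigl|\frac1N\sum_i\Tr\bigl[(X^{\otimes N})^\dagger T_iZ_i\bigr]\Bigr|^2=c^2.
\]

Averaging over unitary conjugations preserves this fidelity and produces a depolarizing channel \cite{HHH}. So $\Phi$ simulates
\[
\xi\longmapsto\lambda_N\xi+(1-\lambda_N)\Tr(\xi)\frac{\iden_N}N,\qquad\text{where}\quad c^2\leq\lambda_N+\frac{1-\lambda_N}{N^2}\leq1.
\]
Along a subsequence, $\lambda_N\to q\in[c^2,1]$. Fix $k$ and restrict the input to a $k$-dimensional subspace. Let the receiver test whether the output lies in this subspace, and replace it by a flag if it does not. The maximally mixed term passes with probability $k/N\to0$. The resulting channels converge to $\cE_{q,k}$.
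\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Take $q$ from Lemma~\ref{lem:erasure}, and then $n,k$ from Lemma~\ref{lem:activate}. The channel $\Phi$ simulates $(\Phi\otimes\cE_{q,b})^{\otimes n}\otimes\cE_{q,k}$, so Eq.~\eqref{eq:simulate} gives $\Q(\Phi)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:types}: the constructions}\label{meth:construct}

Suppose that, for every $X\in\cS$, the columns $c_1,\dots,c_n$ vanish outside the rows $r_1,\dots,r_n$, and the submatrix $(X_{r_ic_l})_{i,l}$ is symmetric. Then $W=\sum_i\kb{r_i}{c_i}$ is a symmetrizer, and its block is spanned by the vectors $\ket{c_i}$. We call this a \emph{symmetric pattern}. If every column belongs to a symmetric pattern, then every non-degenerate subspace of $\cS$ is covered.

\medskip
\noindent\textbf{Condition (i).} Consider the matrices $(Z_1\,|\cdots|\,Z_r\,|\,Z')$, where each $Z_i$ is a symmetric $b\times b$ matrix and $Z'$ is a symmetric $s\times s$ matrix padded with zero rows. They form a space of dimension $e+r\binom b2+\binom s2$, and every column belongs to a symmetric pattern. There are $\lceil e/b\rceil\leq d$ matrices with an identity in one position and zeros elsewhere. Any $d$-dimensional subspace containing them is non-degenerate.

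\medskip
\noindent\textbf{Condition (ii).} Choose integers $1\leq n_i\leq m+1$ with $\sum_{i=1}^j(n_i-1)=b-e$. For $z\in\C{m+1}$, let $z^{(i)}$ be the column formed by its first $n_i$ coordinates. Consider the matrices
\[
\begin{pmatrix}
Z&\ket0z^\top&t_1\ket0&\cdots&t_j\ket0\\
z\bra0&0&0&\cdots&0\\
0&0&z^{(1)}&&0\\
\vdots&\vdots&&\ddots&\\
0&0&0&&z^{(j)}
\end{pmatrix},
\]
where $Z$ is a symmetric $k\times k$ matrix, $\ket0\in\C k$ and $t_i\in\mathbb C$. They have size $b\times e$ and form a space of dimension $\binom{k+1}2+m+1+j=e+\binom k2$.

The first two groups of columns form a symmetric pattern with the first two groups of rows. For each $i$, take the column containing $t_i$, followed by the first $n_i$ columns of the second group. These form a symmetric pattern with the top row, followed by the rows of $z^{(i)}$. Thus every column belongs to a pattern.

Take any $d$-dimensional subspace containing the $m+1\leq d$ matrices with $t=0$ and
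\[
(Z,z)=(\iden_k,\ket0),\ (0,\ket1),\ \dots,\ (0,\ket m).
\]
Their columns span $\C b$. Suppose they all kill $(u,v,w)\in\C k\oplus\C{m+1}\oplus\C j$. The last $m\geq1$ matrices give $u_0=0$ and $v_1=\dots=v_m=0$. The first then gives $v_0=0$, $u=0$ and $w=0$. So the subspace is non-degenerate.

\medskip
\noindent\textbf{Condition (iii).} Let $Y\in\M{2\times5}$, and let $Z_1,Z_2$ be symmetric $2\times2$ matrices. The matrices
\[
\begin{pmatrix}Z_1&Z_2&Y\\Y^\top&0&0\\0&Y^\top&0\end{pmatrix}
\]
form a non-degenerate subspace of $\M{12\times9}$ of dimension $16$. Its two symmetric patterns $\bigl(\begin{smallmatrix}Z_i&Y\\Y^\top&0\end{smallmatrix}\bigr)$ contain all the columns.

\subsection{Proof of Theorem~\ref{thm:types}: the upper bounds}\label{meth:bounds}

Let $\cS\subseteq\M{b\times e}$ be covered and of dimension $d$. Fix blocks $U_1,\dots,U_n$ which span $\C e$. For a subspace $N\subseteq\C e$, let $\cS N$ be the span of all $Xu$ with $X\in\cS$ and $u\in N$. Define the \emph{defect} of $N$ by
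\[
\df N=\dim N-\dim\cS N.
\]
Since $\cS(N+N')=\cS N+\cS N'$ and $\cS(N\cap N')\subseteq\cS N\cap\cS N'$, we have
\begin{equation}\label{eq:super}
\df(N+N')+\df(N\cap N')\geq\df N+\df N'.
\end{equation}

Starting from $N$, we add the blocks one at a time. Put $N^0=N$ and $N^i=N^{i-1}+U_i$, and let
\[
l_i=l_i(N)=\dim N^i-\dim N^{i-1},\qquad x_i=x_i(N)=\df N^{i-1}-\df N^i.
\]
Step $i$ adds $l_i$ dimensions to the subspace and $l_i+x_i$ dimensions to its image. Hence
\begin{equation}\label{eq:sums}
\sum_il_i=e-\dim N,\qquad b-e=\sum_ix_i-\df N,\qquad x_i\leq(d-1)l_i.
\end{equation}

\begin{lemma}\label{lem:steps}
For every subspace $N\subseteq\C e$, we have $l_i\leq b$ for all $i$, and the following hold.
\begin{itemize}
\item[(1)] $\dim\{X\in\cS:XN=0\}\leq e-\dim N+\sum_i\binom{l_i}2$.
\item[(2)] For each $i$, there is a subspace $M_i\subseteq N^{i-1}$ with $\dim\cS M_i\leq l_i$ and $\df M_i\geq x_i$.
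\end{itemize}
\end{lemma}

\begin{proof}
Write $U=U_i=\ran W^\top$ for a symmetrizer $W$. The ranges of the matrices $X^\top$ span $\C e$, so Eq.~\eqref{eq:sym} gives $\cS U=\ran W$. In particular, $l_i\leq\dim U=\dim\cS U\leq b$. The formula $(W^\top\beta,v)=\beta^\top v$ defines a non-degenerate bilinear pairing between $U$ and $\cS U$. By Eq.~\eqref{eq:sym},
\begin{equation}\label{eq:pair}
(u,Xu')=\pm(u',Xu)\qquad\text{for }u,u'\in U,\ X\in\cS.
\end{equation}
The subspace $U'=U\cap N^{i-1}$ has codimension $l_i$ in $U$. The subspace $B'=\cS U\cap\cS N^{i-1}$ has codimension $l_i+x_i$ in $\cS U$, and it contains $\cS U'$.

(1) If $X$ kills $N^{i-1}$, then the form in Eq.~\eqref{eq:pair} descends to a symmetric or skew-symmetric form on $U/U'$. This form vanishes exactly when $X$ kills $N^i$. Passing from the matrices which kill $N^{i-1}$ to those which kill $N^i$ therefore lowers the dimension by at most $l_i+\binom{l_i}2$. Now sum over $i$.

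(2) Let $P\subseteq U$ be the annihilator of $B'$ under the pairing, so that $\dim P=l_i+x_i$. Put $M_i=P\cap U'$. Let $u\in M_i$ and $X\in\cS$. Since $Xu\in B'$, it pairs to zero with $P$. For $u'\in U'$, we have $(u',Xu)=\pm(u,Xu')=0$, because $u\in P$ and $Xu'\in B'$. Thus $\cS M_i$ annihilates $U'+P$, and
\[
\dim\cS M_i\leq\dim U-\dim(U'+P)=l_i-(\dim P-\dim M_i)=\dim M_i-x_i.
\]
Both claims follow.
\end{proof}

Suppose first that $b\leq e$. Part (1) with $N=\{0\}$ gives $d\leq e+\sum_i\binom{l_i}2$, where $0\leq l_i\leq b$ and $\sum_il_i=e$. By convexity, the sum is at most $r\binom b2+\binom s2$. This is condition (i).

From now on, assume that $b>e$.

\medskip
\noindent\textbf{Choice of the starting subspace.} Among the subspaces $L$ with $\dim\cS L\leq1$, fix one of largest dimension, and put $a=\df L$. By non-degeneracy, either $\dim L=a+1$, or $L=\{0\}$ and $a=0$. In both cases $a\geq0$, and
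\begin{equation}\label{eq:line}
\dim\cS M\leq1\quad\Longrightarrow\quad\df M\leq a.
\end{equation}
Applying this to $L\cap M$ in Eq.~\eqref{eq:super} shows that $\df(L+M)\geq\df M$ for every $M$.

Let $\cS_0=\{X\in\cS:XL=0\}$. Call a subspace $N\supseteq L$ \emph{good} if
\[
\dim\cS_0N\leq\max_il_i(N).
\]
The subspace $L$ is good. Choose a good $N$ of largest defect $\delta\geq a$, and among these choose one of least dimension. From here on, $l_i$, $x_i$ and $M_i$ refer to this $N$.

Each $L+M_i$ is good. Indeed, it is contained in $N^{i-1}$, so
\[
l_i(L+M_i)\geq l_i\geq\dim\cS M_i\geq\dim\cS_0(L+M_i).
\]
Thus $x_i\leq\df M_i\leq\df(L+M_i)\leq\delta$. Together with Eq.~\eqref{eq:line}, this gives
\begin{equation}\label{eq:xi}
x_i\leq\delta\ \text{ for all }i,\qquad x_i\leq a\ \text{ if }l_i=1,\qquad x_i=0\ \text{ if }l_i=0.
\end{equation}

\medskip
\noindent\textbf{The case $d\leq e$.} Put $m=\min\{\delta,d-1\}$. Eqs.~\eqref{eq:sums} and~\eqref{eq:xi} give $x_i\leq ml_i$, and hence $b-e\leq m(e-\dim N)-\delta$. Since $b>e$, we have $\delta\geq m\geq1$. Then $N\neq\{0\}$, so $\dim N\geq\delta+1\geq m+1$, and
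\[
0<b-e\leq m(e-m-2).
\]
Condition (ii) holds with $k=1$ and $j=e-m-2$.

\medskip
\noindent\textbf{The case $d>e$.} The requirement $m<d$ in (ii) is now automatic. Define
\[
J=\#\{i:l_i\geq1\}-1,\qquad p=\#\{i:l_i\geq2\}-1,\qquad y=\sum_{i:\,l_i\geq1}(l_i-1),
\]
\[
g=\delta-a,\qquad t=\dim N-a-1.
\]
Let $\iota=1$ if $L=\{0\}$, and $\iota=0$ otherwise, so that $\dim N/L=t+\iota$. Eqs.~\eqref{eq:sums} and~\eqref{eq:xi} give
\begin{equation}\label{eq:budget}
e-1=a+J+(y+1)+t,\qquad b-e\leq Ja+pg.
\end{equation}
The space $\cS_0$ has codimension at most $\dim L$ in $\cS$. Restriction to $N$ maps it into the space of linear maps from $N/L$ to $\cS_0N$. Lemma~\ref{lem:steps}(1) bounds the kernel of this restriction. Adding the three contributions gives
\begin{equation}\label{eq:dbound}
d-e\leq(\dim\cS_0N-1)(t+\iota)+\sum_i\binom{l_i}2.
\end{equation}
We will start from $(m,j,k)=(a,J,y+1)$ and distribute the remaining $t$ units in Eq.~\eqref{eq:budget} among these three numbers.

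\medskip
\noindent\emph{Subcase 1: $pg\leq0$.} Here $0<b-e\leq Ja$, so $a,J\geq1$, $\iota=0$ and $t\geq0$. Take $m=a$, $j=J$ and $k=y+1+t$. Since $N$ is good, $\dim\cS_0N-1\leq y$. Eq.~\eqref{eq:dbound} gives
\[
d-e\leq yt+\binom{y+1}2\leq\binom k2,
\]
and (ii) holds.

\medskip
\noindent\emph{Subcase 2: $p,g\geq1$.} Put $c=\max\{\dim\cS_0N,2\}-1\geq1$. Since $\delta>a$, Eq.~\eqref{eq:line} shows that $\dim\cS N\geq2$. Hence $\dim\cS N\geq c+1$, and
\[
t=\dim\cS N+g-1\geq c+g.
\]
Among the positive numbers $l_i-1$, one is at least $c$, and there are $p$ others. So $y\geq c+p$, and their pairwise products sum to at least $cp+\binom p2$. This sum of products equals $\binom{y+1}2-\sum_i\binom{l_i}2$. Eq.~\eqref{eq:dbound} therefore gives
\begin{equation}\label{eq:dbound2}
d-e\leq c(t+\iota)+\binom{y+1}2-cp-\binom p2.
\end{equation}

Choose
\[
(m,j,\tau)=\begin{cases}
(a+g,\ J,\ g)&\text{if }g\leq2p+1,\\[2pt]
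(a+\lceil g/2\rceil,\ J+p,\ p+\lceil g/2\rceil)&\text{if }g\geq2p+2.
\end{cases}
\]
In both cases $m+j=a+J+\tau$. Since $J\geq p$, we also have $jm\geq Ja+pg\geq b-e$. Put $h=g-\tau$. In the first case $h=0$, and in the second $h=\lfloor g/2\rfloor-p\geq1$. In both cases $\tau\leq h+2p+1$.

Let $w=t-\tau\geq c+h$ and $k=y+1+w$, so that $k+j+m=e-1$. We use Eq.~\eqref{eq:dbound2} and the identity $\binom k2=\binom{y+1}2+wy+\binom{w+1}2$ to obtain
\begin{align}
\binom k2-(d-e)&\geq w(y-c)+\binom{w+1}2+cp+\binom p2-c(\tau+\iota)\notag\\
&\geq(c+h)p+\binom{c+h+1}2+cp+\binom p2-c(h+2p+2)\notag\\
&=hp+\binom{h+1}2+\binom p2+\frac{c(c-3)}2\ \geq\ -1.\label{eq:last}
\end{align}
If the left-hand side is non-negative, then (ii) holds.

\medskip
\noindent\emph{The exceptional triple.} Otherwise, every inequality in Eq.~\eqref{eq:last} is an equality. This forces
\[
h=0,\qquad p=1,\qquad w=c,\qquad y=c+1,\qquad\tau=g=3,\qquad\iota=1,\qquad d-e=\binom k2+1.
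\]
Thus $L=\{0\}$, $a=0$, $\delta=m=3$, $j=J$, $\dim N=c+4$ and $b-e\leq3$.

If $J\geq2$ or $b-e\leq2$, then (ii) holds after replacing $(k,m)$ by $(k+1,2)$. We may therefore assume that $J=1$ and $b-e=3$. There are then exactly two non-zero steps, of sizes $c+1$ and $2$. By Eqs.~\eqref{eq:sums} and~\eqref{eq:xi}, both have $x_i=3$. For a step of size $2$, the subspace $M_i$ is good, has defect $3$, and has dimension at most $5$. The minimality of $\dim N=c+4$ now gives $c=1$. Hence $k=4$, and
\[
e=5+2+2=9,\qquad b=12,\qquad d=9+\binom42+1=16.
\]
This is condition (iii), and the proof of Theorem~\ref{thm:types} is complete.\qed

\end{document}
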